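\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textheight=9in,textwidth=6.35in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\Sx}{\Sigma_x}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Aff}{\mathcal{V}}
\newcommand{\wh}[1]{\widehat{#1}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The optimal Tikhonov regularizer from the error equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $y=Ax+\eps$ be a linear inverse problem in separable Hilbert spaces, with
random unknown $x$ and possibly white noise $\eps$. Alberti, De Vito, Lassas,
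Ratti and Santacesaria determined all the generalized Tikhonov regularizers
that minimize the mean squared error, in terms of the mean and the covariance
of $x$. We give a short proof of their theorem in full. The reconstruction
error solves a linear equation with bounded coefficients. Taking the mean of
this equation, and its covariance with the data, produces the two optimality
conditions, and Pythagoras' theorem shows that they are necessary and
sufficient. We then give elementary proofs of the two generalization bounds of
the same authors, with the better rates $m^{-1/2}$ (supervised) and $m^{-1}$
(unsupervised) in the sample size $m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Recovering a signal from indirect and noisy measurements is usually unstable.
Variational regularization restores stability by means of a penalty that
expresses what is known about the signal \cite{EHN}. When examples of signals
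are available the penalty can be learned \cite{AMOS}, and one would like to
know which penalty is the target of the learning procedure.

For quadratic penalties the answer was given by Alberti, De Vito, Lassas, Ratti
and Santacesaria \cite{ADLRS}; see also the survey \cite{NY}. Let $y=Ax+\eps$,
where $x$ has mean $\mu$ and covariance $\Sx$, and the noise has covariance
$\Se$. Given a vector $h$ and a positive operator $B$, the reconstruction
$R_{h,B}(y)$ is formally the solution of
\begin{equation}\label{eq:formal}
\min_u\ \|\Se^{-1/2}(Au-y)\|^2+\|B^{-1}(u-h)\|^2 .
\end{equation}
Their main theorem \cite[Theorem~3.1]{ADLRS} states that $(h,B)$ minimizes
\[
L(h,B)=\E\|R_{h,B}(y)-x\|^2
\]
exactly when $h=\mu$ and $B^2=\Sx$ on $(\ker A)^\perp$, and it gives two
formulas for the optimal reconstruction. In infinite dimension both inverses in
\eqref{eq:formal} may be unbounded, and the noise need not belong to the data
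space.

The proof in \cite{ADLRS} writes the risk of a general affine map as a trace,
and differentiates it to find the best affine estimator, which is classical for
matrices \cite[Chapter~12]{Kay}. An operator identity of Woodbury type
recognizes this estimator as a Tikhonov map. Two more computations, involving
$\Sx^{-1/2}$, determine the parameters $B$ and $h$ that produce it. The later
finite-dimensional proof of sufficiency in \cite[Theorem~4.1]{BBLT} has the same
plan. It is well known that the differentiation can be replaced by the
orthogonality principle, as in \cite[Section~2.2]{Holler} and, for Hilbert
spaces, in \cite{KSS}. This yields the best affine map, which must then still
be matched with $R_{h,B}$. For Gaussian processes and finitely many
measurements, a related equivalence is proved in \cite{Unser}.

Our proof does not compute the best affine map first, so there is nothing to
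match. Formally, the stationarity condition for \eqref{eq:formal}, multiplied
by $B^2$, is $u=h+G(y-Au)$ with $G=B^2A^*\Se^{-1}$. The error $\eta=u-x$
therefore solves $(I+GA)\eta=h-x+G\eps$, whence
\begin{equation}\label{eq:idea}
(I+GA)\,\E\eta=h-\mu,\qquad
(I+GA)\operatorname{Cov}(\eta,y)=(B^2-\Sx)A^* .
\end{equation}
Since $I+GA$ is injective, the two conditions of the theorem say precisely that
the error is centered and uncorrelated with the data. Under the hypotheses of
\cite{ADLRS} the operator $G$ is bounded, and the rigorous argument is hardly
longer than this sketch.

The ingredients are classical. Besides the orthogonality principle, they are
the stationarity condition multiplied by the prior covariance, familiar from
least-squares inversion \cite{Tarantola}, and the formula for the error of a
ridge estimator (for a recent matrix version, see
\cite[Proposition~B.2]{Khoramian}). What we have not seen elsewhere is the use
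of \eqref{eq:idea} to obtain the whole set of minimizers at once.

Section~\ref{sec:setting} recalls the model, and Section~\ref{sec:optimal}
states the main theorem. Its complete proof consists of
Appendices~\ref{app:fixed} and~\ref{app:main}. Section~\ref{sec:sample} treats
the two sample error bounds of \cite{ADLRS}, which are proved in the rest of
the appendix, and Section~\ref{sec:conclusions} discusses the scope of the
results.

\section{Preparing the ground}\label{sec:setting}

\subsection{The signal $x$ and the noise $\eps$}

Let $X$, $Y$ and $K$ be separable real Hilbert spaces, let $A\colon X\to Y$ be
bounded, and let $\iota\colon K\to Y$ be bounded and injective with dense
range. The spaces $X$ and $Y$ are identified with their duals, while $K$ is
not. Then $\iota^*\colon Y\to K^*$ is injective with dense range. Positive
operators are bounded, self-adjoint and nonnegative.

\begin{assumption}\label{ass:model}
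The signal $x$ is a square-integrable random vector in $X$ with mean $\mu$ and
covariance $\Sx$. The noise $\eps$ is a centered square-integrable random
vector in $K^*$, and
\[
\E[\langle\eps,k\rangle\,\eps]=\iota^*\Se\iota k,\qquad
\E[\langle\eps,k\rangle\,x]=0,\qquad k\in K,
\]
where $\Se\colon Y\to Y$ is positive and injective.
\end{assumption}

This is the model of \cite[Section~2]{ADLRS}, except that we do not need $\Sx$
to be injective, and $x$ and $\eps$ are only uncorrelated rather than
independent. White noise is the case where $\Se=I$ and $\iota$ is
Hilbert--Schmidt. The datum is
\[
y=Tx+\eps\in K^*,\qquad T=\iota^*A .
\]

\subsection{The reconstruction map}

We recall how \eqref{eq:formal} is interpreted in \cite{ADLRS}. Call a positive
operator $B$ on $X$ \emph{admissible} if $\Im(AB)\subseteq\Im(\Se\iota)$. Since
$\Se\iota$ is injective, there is then a unique linear map
$C=C_B\colon X\to K$ with
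\begin{equation}\label{eq:C}
\Se\iota\,C=AB .
\end{equation}
Its graph $\{(v,k):\Se\iota k=ABv\}$ is closed, so $C$ is bounded. By
\eqref{eq:C} and its adjoint,
\begin{equation}\label{eq:M}
M:=BA^*\Se^{-1}AB=C^*\iota^*\Se\iota\,C=C^*TB ,
\end{equation}
and the middle expression shows that $M$ is positive. After substituting
$u=h+Bv$ in \eqref{eq:formal} and discarding the term that does not depend on
$v$, one is left with the functional
$\langle(I+M)v,v\rangle-2\langle y-Th,Cv\rangle$. Its unique minimizer defines
the bounded affine map
\begin{equation}\label{eq:R}
R_{h,B}(y)=h+W_B(y-Th),\qquad W_B=B(I+M)^{-1}C^*,\qquad y\in K^* .
\end{equation}

\section{The optimal pairs}\label{sec:optimal}

We now minimize $L(h,B)$ over all $h\in X$ and all admissible $B$.

\begin{thm}[{\cite[Theorem~3.1]{ADLRS}}]\label{thm:main}
Let Assumption~\ref{ass:model} hold and let $\Sx^{1/2}$ be admissible. A pair
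$(h,B)$ is a global minimizer of $L$ if and only if
\begin{equation}\label{eq:opt}
h=\mu\qquad\text{and}\qquad B^2=\Sx\ \text{ on }(\ker A)^\perp .
\end{equation}
Thus $(\mu,\Sx^{1/2})$ is a minimizer, and it is the only one when $A$ is
injective. All the minimizers define the same map $R^\star\colon K^*\to X$,
namely
\begin{align}
R^\star(y)
&=\mu+\Sx^{1/2}\big(I+\Sx^{1/2}A^*\Se^{-1}A\Sx^{1/2}\big)^{-1}
  \big((\Se\iota)^{-1}A\Sx^{1/2}\big)^*(y-T\mu)\label{eq:R1}\\
&=\mu+\Sx A^*\big(\iota^*(A\Sx A^*+\Se)\big)^{-1}(y-T\mu).\label{eq:R2}
\end{align}
The operator acting on $y-T\mu$ in \eqref{eq:R2} is densely defined and
bounded, and is extended to $K^*$ by continuity.
\end{thm}

We prove this in Appendix~\ref{app:main}. Three features of the argument
deserve mention.
\begin{itemize}
\setlength\itemsep{0em}
\item Necessity and sufficiency, for both $h$ and $B$, come from one equation.
The kernels of $A$, $B$ and $\Sx$ need no separate treatment.
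\item The risk is never written as a trace or differentiated, no identity
between operator inverses is needed, and neither $B$ nor $\Sx$ is inverted.
Formula \eqref{eq:R2} plays no part in finding the minimizers. It is checked
afterwards by substitution.
\item The proof gives, for every $h$ and every admissible $B$, the exact
\emph{excess error}
\begin{equation}\label{eq:excess}
\mathcal E(h,B):=L(h,B)-L(\mu,\Sx^{1/2})=\E\|R_{h,B}(y)-R^\star(y)\|^2 .
\end{equation}
\end{itemize}

\section{Learning an optimal pair: the sample error}\label{sec:sample}

We keep the hypotheses of Theorem~\ref{thm:main}, and suppose that independent
copies $(x_i,y_i)$, $i=1,\dots,m$, of $(x,y)$ are given. We write
$\theta=(h,B)$ and $\theta^\star=(\mu,\Sx^{1/2})$. Both bounds below rest on
one concentration inequality, proved in Appendix~\ref{app:conc}.

\subsection{Supervised learning: minimizing the empirical risk}

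Let $\wh L(\theta)=\frac1m\sum_i\|R_\theta(y_i)-x_i\|^2$.

\begin{thm}\label{thm:sup}
Suppose that $\|x\|_X,\|y\|_{K^*}\le\varrho$ almost surely. Let
$\Theta\ni\theta^\star$ be a set of pairs with $B$ admissible and
$\|h\|,\|B\|_{\HS},\|C_B\|\le\varrho$. For all $\tau>0$ and $m\ge1$, on an
event of probability greater than $1-e^{-\tau}$, every minimizer $\wh\theta$ of
$\wh L$ over $\Theta$ satisfies
\[
\mathcal E(\wh\theta)\le c\,\min\Big\{1,\sqrt{\tfrac{1+\tau}{m}}\Big\},
\]
where $c$ depends only on $\varrho$ and $\|T\|$.
\end{thm}

The proof is given in Appendix~\ref{app:sup}, where we also check that the
class $\Theta$ of \cite[Theorem~4.1]{ADLRS} is covered. The bound in that
theorem is $((c_1+c_2\sqrt\tau)/\sqrt m)^\alpha$, with $\alpha\in(0,1)$ limited
by the decay of certain singular values. It follows from ours because
$\min\{1,t\}\le t^\alpha$.

Covering numbers are used in \cite{ADLRS}, and covering and chaining in the more
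general study \cite{Ratti}. We use instead the standard fact that a quadratic
risk is linear in the second moments of the data. For dimension-free results in
a similar spirit on regression with linear operators, see \cite{TdHD,MMS}.

\subsection{Unsupervised learning: plugging in the empirical moments}

Let $\wh\mu=\frac1m\sum_ix_i$ and
$\wh\Sigma=\frac1m\sum_i(x_i-\wh\mu)\otimes(x_i-\wh\mu)$.

\begin{thm}\label{thm:unsup}
Suppose that $\Im A\subseteq\Im(\Se\iota)$, so that every positive $B$ is
admissible, and that $\E\exp(\|x-\mu\|^2/a)\le2$ for some $a>0$. For all
$\tau>0$ and $m\ge1+\tau$, with probability greater than $1-e^{-\tau}$,
\[
\mathcal E(\wh\mu,\wh\Sigma^{1/2})\le c\,\frac{1+\tau}{m},
\]
where $c$ depends only on $A$, $\iota$, $\Sx$, $\Se$ and $a$.
\end{thm}

The proof is given in Appendix~\ref{app:unsup}, where we also derive these
hypotheses from those of \cite[Theorem~4.2]{ADLRS}. The bound
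$(c_3+c_4\sqrt\tau)/\sqrt m$ of that theorem follows. As in the proof given
there, the threshold for $m$ depends on $\tau$, and the constants may also
depend on $\iota$, $\mu$ and the sub-Gaussian constant of $x$.

The proof uses the local Lipschitz dependence of $R_{h,B}$ on $(h,B^2)$, which
appears in \cite{ADLRS} and in the analysis of ensemble Kalman updates
\cite{KM,AS}. The better rate is due to \eqref{eq:excess}, which is quadratic
in the perturbation.

\section{Conclusions and limitations}\label{sec:conclusions}

A Tikhonov pair is optimal exactly when its error is orthogonal to the affine
functions of the data, and the error equation turns this condition directly
into \eqref{eq:opt}. The characterization itself belongs to \cite{ADLRS}. Our
contribution is the shorter route to it and to the sample error bounds.

The argument needs a linear forward map and a quadratic penalty and loss. It
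also needs the fidelity term to be weighted by the true noise covariance,
without which the conclusion can fail \cite{BBLT}. We do not claim that the
supervised rate is optimal. Finally, the simulations in \cite{ADLRS} show a
decay close to $m^{-1/2}$ for the unsupervised method, slower than the
asymptotic rate of Theorem~\ref{thm:unsup}. We have not repeated those
experiments.

\appendix
\section{Appendix}

\subsection{An equation for the reconstruction}\label{app:fixed}

For admissible $B$, set $G=BC^*\colon K^*\to X$. The adjoint of \eqref{eq:C}
gives
\begin{equation}\label{eq:G}
G\iota^*\Se=B^2A^* .
\end{equation}

\begin{lemma}\label{lem:fixed}
For $h\in X$ and $y\in K^*$, the vector $R_{h,B}(y)$ is the only solution
$u\in X$ of
\begin{equation}\label{eq:fixed}
u=h+G(y-Tu).
\end{equation}
In particular, $I+GT$ is injective.
\end{lemma}

\begin{proof}
Equation \eqref{eq:fixed} says that $u=h+Bv$ with $v=C^*(y-Tu)$. Insert the
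first relation into the second. Since $C^*TB=M$, the system is equivalent to
$u=h+Bv$ and $(I+M)v=C^*(y-Th)$, which is \eqref{eq:R}. For the last claim,
take $h=0$ and $y=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Aff\subseteq L^2(\Omega;X)$ be the linear space of the random vectors
$Wy+b$, with $W\colon K^*\to X$ bounded and $b\in X$. For $k\in K$, consider
the centered real random variable
\[
\ell_k=\langle y-T\mu,k\rangle
=\langle x-\mu,A^*\iota k\rangle+\langle\eps,k\rangle .
\]
A vector $\eta\in L^2(\Omega;X)$ is orthogonal to $\Aff$ if and only if
$\E\eta=0$ and $\E[\ell_k\eta]=0$ for all $k$. Indeed, $\Aff$ contains $b$ and
$\ell_kb$ for all $b\in X$; conversely, each coordinate of $Wy+b$ in an
orthonormal basis of $X$ is a constant plus some $\ell_k$.

\medskip\noindent\textit{Step 1: the error equation.}
Let $\eta=R_{h,B}(y)-x$. Putting $u=x+\eta$ and $y=Tx+\eps$ in
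\eqref{eq:fixed}, we get
\[
(I+GT)\eta=h-x+G\eps .
\]
Take the expectation of this equation, and of its product with $\ell_k$. By
Assumption~\ref{ass:model} and \eqref{eq:G},
\begin{align*}
(I+GT)\,\E\eta&=h-\mu,\\
(I+GT)\,\E[\ell_k\eta]&=-\Sx A^*\iota k+G\iota^*\Se\iota k
=(B^2-\Sx)A^*\iota k .
\end{align*}
The operator $I+GT$ is injective, and $A^*\iota(K)$ is dense in
$\overline{\Im A^*}=(\ker A)^\perp$. Hence \emph{$\eta\perp\Aff$ if and only if
\eqref{eq:opt} holds}.

\medskip\noindent\textit{Step 2: the minimizers.}
By Step~1, the error $\eta^\star$ of the pair $(\mu,\Sx^{1/2})$ is orthogonal
to $\Aff$. For any pair $(h,B)$ we have $\eta-\eta^\star\in\Aff$, and so
\[
L(h,B)=L(\mu,\Sx^{1/2})+\E\|\eta-\eta^\star\|^2 ,
\]
which is \eqref{eq:excess}. Thus $(h,B)$ is a minimizer if and only if
$\eta=\eta^\star$. Since $\eta-\eta^\star\in\Aff$ and $\eta^\star\perp\Aff$,
this is equivalent to $\eta\perp\Aff$, that is, to \eqref{eq:opt}. If $A$ is
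injective, \eqref{eq:opt} gives $B^2=\Sx$, and $B=\Sx^{1/2}$ because $B$ is
positive.

\medskip\noindent\textit{Step 3: the optimal map.}
Let $(\mu,B)$ be a minimizer, so that $B^2A^*=\Sx A^*$, and let
$S=A\Sx A^*+\Se$. Given $w\in Y$, put $y=T\mu+\iota^*Sw$ and $u=\mu+\Sx A^*w$.
By \eqref{eq:G},
\[
G(y-Tu)=G\iota^*\Se w=B^2A^*w=u-\mu ,
\]
so $R_{\mu,B}(y)=u$ by Lemma~\ref{lem:fixed}. The self-adjoint operator
$S\ge\Se$ is injective, hence has dense range, and so $\iota^*S$ is injective
with dense range. We have shown that the bounded affine map $R_{\mu,B}$ agrees
with \eqref{eq:R2} on the dense set $T\mu+\Im(\iota^*S)$. It is therefore the
continuous extension of \eqref{eq:R2}, whichever minimizer was chosen. Taking
$B=\Sx^{1/2}$ in \eqref{eq:R} gives \eqref{eq:R1}. \qed

\subsection{Concentration of averages in a Hilbert space}\label{app:conc}

The rest of the appendix concerns only Section~\ref{sec:sample}. The next
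inequality and the method of its proof are due to Pinelis and Sakhanenko
\cite{PS}; see also \cite{Pinelis}.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_m$ be independent centered random vectors in a separable
real Hilbert space, with $\E\exp(\|\xi_i\|/b)\le2$. If $\tau>0$ and
$m\ge1+\tau$, then $\|\frac1m\sum_i\xi_i\|\le6b\sqrt{(1+\tau)/m}$ with
probability greater than $1-e^{-\tau}$.
\end{lemma}

\begin{proof}
By scaling, let $b=1$. Set $f(u)=\cosh\|u\|=\sum_n\|u\|^{2n}/(2n)!$. The second
derivative of $\|u\|^{2n}$ along $v$ is at most $2n(2n-1)\|u\|^{2n-2}\|v\|^2$,
so $f''(u)[v,v]\le\|v\|^2f(u)$. Moreover $f(u+tv)\le e^{\|v\|}f(u)$ for
$t\in[0,1]$. By Taylor's formula,
\[
f(u+v)\le f(u)+f'(u)v+\tfrac12\|v\|^2e^{\|v\|}f(u).
\]
Take $v=\lambda\xi_i$ with $0<\lambda\le\frac12$, and use $t^2\le8e^{t/2}$ for
$t\ge0$, to get $\E f(u+\lambda\xi_i)\le(1+8\lambda^2)f(u)$. By independence,
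$\E f(\lambda\sum_i\xi_i)\le e^{8m\lambda^2}$, and Markov's inequality gives
\[
\Prob\Big(\Big\|\sum_i\xi_i\Big\|>t\Big)\le2e^{8m\lambda^2-\lambda t}.
\]
For $\lambda=\frac12\sqrt{(1+\tau)/m}$ and $t=6\sqrt{m(1+\tau)}$, the right-hand
side is $2e^{-1-\tau}<e^{-\tau}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sup}}\label{app:sup}

Let $z=(x,y,1)\in Z=X\times K^*\times\R$, so that $\|z\|^2\le N:=1+2\varrho^2$.
Define $P,V_\theta\colon Z\to X$ by
\[
P(x,y,t)=x,\qquad V_\theta(x,y,t)=W_By+t(h-W_BTh),
\]
so that $R_\theta(y)=V_\theta z$. For $\theta\in\Theta$, \eqref{eq:R} gives
$\|W_B\|_{\HS}\le\varrho^2$, hence
$\|V_\theta\|_{\HS}\le\beta:=\varrho+\varrho^2+\varrho^3\|T\|$. Expanding the
square,
\[
\|R_\theta(y)-x\|^2=\|x\|^2+\langle Q_\theta,z\otimes z\rangle_{\HS},\qquad
Q_\theta=(V_\theta-2P)^*V_\theta,\qquad
\|Q_\theta\|_{\HS}\le\beta(\beta+2).
\]
Let $\Delta=\E[z\otimes z]-\frac1m\sum_iz_i\otimes z_i$. Since
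$\wh L(\wh\theta)\le\wh L(\theta^\star)$, and the term $\|x\|^2$ does not
depend on $\theta$,
\[
\mathcal E(\wh\theta)\le(L-\wh L)(\wh\theta)-(L-\wh L)(\theta^\star)
=\langle Q_{\wh\theta}-Q_{\theta^\star},\Delta\rangle_{\HS}
\le2\beta(\beta+2)\|\Delta\|_{\HS}.
\]
Now $\Delta$ is an average of independent centered vectors whose
Hilbert--Schmidt norms are at most $2N$. If $m<1+\tau$, use
$\|\Delta\|_{\HS}\le2N$. Otherwise apply Lemma~\ref{lem:conc} with $b=3N$. \qed

\medskip\noindent\textit{The class used in \cite[Theorem~4.1]{ADLRS}.}
There $(x,y)$ is bounded, $\theta^\star\in\Theta$, and $\Theta$ consists of the
pairs $(h,B)=(j\bar h,j\bar Bj^*)$ with $B$ positive and
$\|\bar h\|_H,\|\bar B\|_{\HS(H^*,H)}\le\varrho_1$. Here $H$ is a Hilbert space
and $j=j_2j_1$, where $j_1\colon H\to X$ and $j_2\colon X\to X$ are compact and
$\Im(Aj_2)\subseteq\Im(\Se\iota)$. The operator $F=(\Se\iota)^{-1}Aj_2$ is
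bounded by the closed graph theorem, and $C_B=Fj_1\bar Bj^*$. So $\|h\|$,
$\|B\|_{\HS}$ and $\|C_B\|$ are bounded on $\Theta$, as required.

An empirical minimizer exists in this class. Indeed, a minimizing sequence has
a subsequence along which $\bar h$ and $\bar B$ converge weakly. Since $j_1$
and $j_1\otimes j_1$ are compact, $h$, $B$ and $C_B$ converge in norm. The
limit pair lies in $\Theta$, and $\wh L$ passes to the limit by \eqref{eq:M}
and \eqref{eq:R}.

\subsection{Proof of Theorem~\ref{thm:unsup}}\label{app:unsup}

The operator $D=C_I=(\Se\iota)^{-1}A$ is bounded. For every positive $B$ we
have $C=DB$, $G=B^2D^*$ and $\|W_B\|\le\|B^2\|\|D\|$. Put
\[
d=R_{h,B}(y)-R^\star(y),\qquad r=D^*(y-TR^\star(y)).
\]
Equation \eqref{eq:fixed} for $\theta^\star$ reads $R^\star(y)=\mu+\Sx r$.
Subtracting it from \eqref{eq:fixed} for $(h,B)$ gives
\[
d=g-GTd,\qquad g=h-\mu+(B^2-\Sx)r .
\]
By Lemma~\ref{lem:fixed}, $d=R_{g,B}(0)=g-W_BTg$. Hence, by \eqref{eq:excess},
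\begin{equation}\label{eq:lip}
\mathcal E(h,B)^{1/2}\le\big(1+\|B^2\|\|D\|\|T\|\big)
\big(\|h-\mu\|+\|B^2-\Sx\|\,(\E\|r\|^2)^{1/2}\big).
\end{equation}
Since $r=D^*(I-TW_{\Sx^{1/2}})(y-T\mu)$, the quantity $\E\|r\|^2$ is finite and
depends only on $A$, $\iota$, $\Sx$ and $\Se$.

Let $\zeta_i=x_i-\mu$ and
$\xi_i=(\zeta_i,\zeta_i\otimes\zeta_i-\Sx)\in X\times\HS(X)$. By Jensen's
inequality $\|\Sx\|_{\HS}\le\E\|\zeta_i\|^2\le a$, so
$\|\xi_i\|\le1+a+2\|\zeta_i\|^2$. For $b=4(1+a)$ this gives
$\E\exp(\|\xi_i\|/b)\le e^{1/4}\sqrt2<2$. Set
$\delta=6b\sqrt{(1+\tau)/m}\le6b$. By Lemma~\ref{lem:conc} and the identity
\[
\wh\Sigma=\frac1m\sum_i\zeta_i\otimes\zeta_i-(\wh\mu-\mu)\otimes(\wh\mu-\mu),
\]
with probability greater than $1-e^{-\tau}$ we have
\[
\|\wh\mu-\mu\|\le\delta,\qquad
\|\wh\Sigma-\Sx\|\le\delta+\delta^2\le(1+6b)\delta .
\]
In particular $\|\wh\Sigma\|\le\|\Sx\|+6b(1+6b)$ on this event. Inserting these
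bounds in \eqref{eq:lip} and squaring proves the theorem. \qed

\medskip\noindent\textit{The hypotheses of \cite[Theorem~4.2]{ADLRS}.}
There $\Se$ has a bounded inverse, and $A^*(\iota^*S)^{-1}$ has a bounded
extension $E\colon K^*\to X$, where $S=A\Sx A^*+\Se$. Taking adjoints in
$E\iota^*S=A^*$ gives $A=S\iota E^*$. With $U=I+\Sx A^*\Se^{-1}A$, we find
$S\Se^{-1}A=AU=S\iota E^*U$. Since $S$ is injective, $A=\Se\iota E^*U$, which
is our range condition.

It is also assumed there that
$\|\langle x,v\rangle\|_{L^p}\le\kappa\sqrt p\,\|\langle x,v\rangle\|_{L^2}$
for all $v\in X$ and $p>1$. For an orthonormal basis $(\varphi_l)$ of $X$ and
an integer $n\ge1$, Minkowski's inequality yields
\[
(\E\|x\|^{2n})^{1/n}\le\sum_l\|\langle x,\varphi_l\rangle\|_{L^{2n}}^2
\le2n\kappa^2\,\E\|x\|^2 .
\]
As $n^n\le e^nn!$, it follows that
$\E\|x-\mu\|^{2n}\le4^n\E\|x\|^{2n}\le n!\,(8e\kappa^2\E\|x\|^2)^n$. Summing
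the exponential series gives our moment condition with
$a=16e\kappa^2\E\|x\|^2$.

\end{document}
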